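# Information Outlives α-Relaxation Near the Dynamical Transition of the Spherical p-Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decay of the overlap on the α-relaxation time is commonly read as the restoration of ergodicity. I test this reading in the pure spherical $p$-spin model, $p\ge3$, by evaluating the logarithm of the Langevin transition rate between the two ends of a typical equilibrium trajectory. The thermodynamic limit is taken at fixed time. Measured from its ergodic value, the mean of this logarithm is the mutual information between the two configurations. For $T_s<T\le T_d$ I prove that it tends to the configurational entropy at large times. As $T$ decreases to $T_d$, I prove that it stays at the configurational entropy of $T_d$ for at least $(T-T_d)^{-1+\delta}$ relaxation times, for every $\delta>0$. Thus, long after the overlap has decayed, the system is still confined to a set with the Gibbs weight of a single metastable state. Equilibration from a typical configuration, in relative entropy or in Wasserstein distance, is slower than α-relaxation by at least this factor. I do not prove a matching upper bound on the equilibration time.

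## I. INTRODUCTION

The spherical $p$-spin model is the standard meeting point of two descriptions of the glass transition [1]. Between the static temperature $T_s$ and the dynamical temperature $T_d$, its Gibbs measure splits into $e^{N\Sigma(T)}$ metastable states. The configurational entropy $\Sigma$ can be read from the Franz–Parisi potential [2]. Above $T_d$ the equilibrium overlap obeys a mode-coupling equation and decays on a time $\tau_\alpha$. Mode-coupling asymptotics gives $\tau_\alpha\sim(T-T_d)^{-\gamma}$ with $\gamma\approx1.765$ [3].

The two descriptions are usually joined by saying that the system explores one state on times shorter than $\tau_\alpha$, and all of them on longer times. For example, Fraenkel, Kurchan and Levine propose to measure $\Sigma$ as the information shared by snapshots closer than $\tau_\alpha$, and they treat snapshots much further apart as independent [4]. The overlap alone cannot justify this picture. It tells us how far the system has moved, but not how many different places it could have reached.

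The object that contains this information is the transition rate between two given configurations. Rizzo brought it within reach of mean-field theory by averaging its logarithm over two *independent* equilibrium configurations [5]. He argued that above $T_d$ the rate becomes flat over equilibrium configurations, and that the asymptotic regime begins once the time exceeds the relaxation time. Later work replaced the final configuration by a shell of given overlap [6].

I ask a different question about the same object: *what is the rate to the configuration that the dynamics actually reaches, and when does it fall to its ergodic value?*

The rigorous results I know do not answer it. The equation for the overlap and its plateau are established in [7]. Fast mixing is known at high temperature [8], and efficient sampling in a range that stops short of $T_d$ [9]. Slow mixing has been obtained from metastable wells, which may be atypical [10], and from shattering at large $p$ [11]. None of these gives a time scale longer than $\tau_\alpha$ for typical initial conditions above $T_d$.

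### A. Main Results

The results are (i) the large-time value of the rate in the activated phase, (ii) its persistence far beyond $\tau_\alpha$ in the ergodic phase close to $T_d$, and (iii) the resulting lower bound on equilibration times. They are stated here and proved in Section II. Section III discusses open questions. The appendices contain the static estimates, the analysis of the response matrix, and the estimates on the mode-coupling equation.

#### 1. The Rate Along a Typical Trajectory

Fix $p\ge3$. Let $\nu$ be the uniform probability on the sphere $|x|^2=N$, and put $\xi(r)=r^p/(2T^2)$. I write $G=-H/T$, where

$$G(x)=\sqrt{\xi(1)}\;N^{-(p-1)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}\tag{1}$$

and the couplings are independent standard Gaussians. The covariance of $G$ is $N\xi(x\cdot x'/N)$, and the Gibbs measure is $\pi=e^G\nu/Z$.

Let $D$ and $\Delta$ be the spherical gradient and Laplacian. Let $X_t$ be the stationary Langevin process with generator $\Delta+\nabla G\cdot D$. Its transition density with respect to $\pi$ is a symmetric function $k_t$.

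The symmetrized rate of [5] is

$$\hat T_t(\sigma,\tau)=k_t(\sigma,\tau)\sqrt{P_{eq}(\sigma)P_{eq}(\tau)},$$

where $P_{eq}$ is the Gibbs density. Hence, whenever $\sigma$ and $\tau$ are each in equilibrium, the mean of $\ln\hat T_t$ plus the entropy is the mean of $\ln k_t$. Instead of independent endpoints I take the endpoints of one trajectory:

$$\ell_N(t)=\frac1N\ln k_t(X_0,X_t),\qquad I_N(t)=\mathbb E\,\ell_N(t).\tag{2}$$

The expectation includes the disorder. The quantity $NI_N(t)$ is the mutual information of $X_0$ and $X_t$ given the disorder. A flat rate corresponds to $\ell_N=0$.

#### 2. Behavior at Large Times

Define

$$\Psi(r)=\frac r{1-r}-\xi'(r),\qquad V(r)=\frac12\int_0^r\Psi=-\frac12\big[\xi(r)+r+\ln(1-r)\big].\tag{3}$$

One has $T>T_s$ exactly when $V>0$ on $(0,1)$, and $T>T_d$ exactly when $\Psi>0$ on $(0,1)$. For $T_s<T\le T_d$, the largest zero of $\Psi$ is $q_{EA}$ and the configurational entropy is $\Sigma(T)=V(q_{EA})$. At $T_d$ these become

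$$q_d=\frac{p-2}{p-1},\qquad \Sigma_d=\frac12\ln(p-1)-\frac{p-2}p>0 .$$

The limiting overlap $C(t)$ of $X_0$ and $X_t$ solves

$$\dot C(t)=-C(t)-\int_0^t\xi'(C(t-s))\,\dot C(s)\,ds,\qquad C(0)=1.\tag{4}$$

Put $\epsilon=1-T_d^2/T^2$, and for $\epsilon>0$ put $\tau_\alpha=\int_0^\infty C(t)\,dt$. Since $C$ decreases, $C(t)\le\tau_\alpha/t$.

**Theorem 1.** *For $p\ge3$ and $T_s<T\le T_d$,*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E\,|\ell_N(t)-\Sigma(T)|=0 .$$

**Theorem 2.** *For $p\ge3$ and $\delta\in(0,1)$ there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$ and every $t\ge\tau_\alpha$,*

$$\limsup_{N\to\infty}\mathbb E\,|\ell_N(t)-\Sigma_d|\le\epsilon^{1-\delta}\,\frac t{\tau_\alpha}.\tag{5}$$

Theorem 1 proves, for this model, the identification of shared information with configurational entropy proposed in [4]. Theorem 2 shows that each α-relaxation erases only a vanishing fraction of that information.

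#### 3. The Restoration of Ergodicity

Let $\pi_t^\sigma=k_t(\sigma,\cdot)\pi$ be the law at time $t$ starting from $\sigma$. Write $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance on the sphere.

**Corollary.** *Let $p\ge3$ and $\delta\in(0,1)$, let $\epsilon>0$ be small enough, and let $\tau_\alpha\le t\le\epsilon^{-1+\delta}\tau_\alpha$.*

*(a) $\liminf_N N^{-1}\mathbb E\,\mathrm{KL}(\pi_t^{X_0}\|\pi)\ge\Sigma_d-\epsilon^{\delta/2}$.*

*(b) There are sets $A_t(\sigma)$, depending on the disorder, with $\pi(A_t(\sigma))\le e^{-N(\Sigma_d-\epsilon^{\delta/4})}$ and $\liminf_N\mathbb P(X_t\in A_t(X_0))\ge1-\epsilon^{\delta/4}$.*

*(c) $\liminf_N N^{-1}\mathbb E\,W_2^2(\pi_t^{X_0},\pi)\ge c$, where $c>0$ depends only on $p$.*

At the end of this time window the overlap is at most $\epsilon^{1-\delta}$. If $\tau_\alpha$ diverges with exponent $\gamma$, the equilibration time therefore has exponent at least $\gamma+1\approx2.765$. The proofs do not use the value of $\gamma$ or assume any mode-coupling scaling law.

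The mechanism is as follows. The mutual information is convex in time, so the rate at which it is lost can only decrease. The overlap spends a time $\tau_\beta\approx\epsilon^{1/2}\tau_\alpha$ within $\sqrt\epsilon$ of its plateau. There $V$ has an inflection, and the information changes by only about $\epsilon^{3/2}$. This small rate of loss bounds the rate at all later times.

The main work is to prove that the information has already come down to $V(q_d)$, with precision $\epsilon^{3/2}$, on the time scale $\tau_\beta$. Proposition 6 below provides this.

## II. ANALYSIS OF THE RATE IN THE SPHERICAL p-SPIN MODEL

Throughout, $T_s<T\le2T_d$. The letters $K,c$ denote positive constants depending only on $p$, and subscripts indicate further dependence. A star denotes convolution on $[0,\infty)$.

I use three standard facts. First, a net argument and Gaussian concentration show that

$$\mathcal K=1+\max_{k\le3}\ \sup_{|x|^2\le N}N^{k/2-1}\|\nabla^kG(x)\|_{op}$$

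has bounded moments, and that the event $\mathcal E=\{\mathcal K\le K\}$ has probability at least $1-e^{-cN}$.

Second, suppose the spherical Hessian of $U$ is at most $B\ge0$. The Langevin semigroup $P_t$ with invariant measure $\pi_U\propto e^U\nu$ then satisfies [12]

$$\begin{gathered}|DP_tf|\le e^{Bt}P_t|Df|,\qquad P_tf^2-(P_tf)^2\le2te^{2Bt}\sup|Df|^2,\\ \mathrm{KL}(\mu P_t\|\pi_U)\le\Big(\frac1{4t}+\frac B2\Big)W_2^2(\mu,\pi_U).\end{gathered}\tag{6}$$

Third, the sphere has nonnegative curvature, so the HWI inequality [13] reads

$$\mathrm{KL}(\mu\|\nu)\le\mathrm{KL}(\mu'\|\nu)+W_2(\mu,\mu')\Big(\int\Big|D\ln\frac{d\mu}{d\nu}\Big|^2d\mu\Big)^{1/2}.\tag{7}$$

### A. Convexity and the Static Lower Bound

In the *planted ensemble* one draws $X_0\sim\nu$ and adds $N\xi(x\cdot X_0/N)$ to an independent copy of (1). This tilts the law of $G$ by $Ze^{-N\xi(1)/2}$, and given $G$ the law of $X_0$ is exactly $\pi$. The statements about $\mathcal K$ remain true. The following lemma is proved in Appendix A.

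**Lemma 1.** *The planted and original laws of $G$ are at total variation distance $o(1)$. In the planted ensemble, $\mathbb E\ln Z\le N\xi(1)/2+o(N)$. Moreover, for $r\in[0,1)$ and $\eta>0$ there is $\eta'>0$ such that, with probability tending to one,*

$$\pi\{x:|x\cdot X_0/N-r|\le\eta'\}\le e^{-N(V(r)-\eta)} .$$

Given $G$, we have $\mathbb P(\ell_N(t)\le-u)\le e^{-Nu}$. By (6), the conditional mean of $\ell_N(t)$ is at most $K(\mathcal K+1/t)$. Thus $\mathbb E[\,|\ell_N(t)|\mid G]$ has a bounded second moment in both ensembles. It therefore suffices to prove the theorems in the planted ensemble, which I use from now on.

**Lemma 2.** *(i) $I_N$ is convex and nonincreasing on $(0,\infty)$, with*

$$h_N(t):=-I_N'(t)=N^{-1}\,\mathbb E\,\big|D_x\ln k_t(X_t,x)|_{x=X_0}\big|^2 .$$

*(ii) For $t>0$, $\ \mathbb E\,\big(V(C(t))-\ell_N(t)\big)_+\to0$.*

*(iii) For $t>s>0$, $\ \mathbb E|\ell_N(t)-\ell_N(s)|\le I_N(s)-I_N(t)+2/N$.*

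*Proof.* Part (i) is classical [14]. The formula is the entropy dissipation identity, combined with the symmetry of $k_t$. The law $\pi^\sigma_{t+s}$ is a mixture of the laws $\pi_t^{\sigma'}$ with $\sigma'\sim\pi_s^\sigma$. Convexity of Fisher information and stationarity give $h_N(t+s)\le h_N(t)$.

For (ii), the overlap converges in probability to $C(t)$ by Proposition 3 below. So $X_t$ lies, with high probability, in the band of Lemma 1 with $r=C(t)$. When that band has the stated weight, the probability of being in it with $k_t\le e^{N(V(r)-2\eta)}$ is at most $e^{-N\eta}$. The lower tail bound on $\ell_N$ converts this into convergence in mean.

For (iii), the triple $(X_0,X_s,X_t)$ has density $k_s(x_0,x_1)k_{t-s}(x_1,x_2)$ with respect to $\pi^{\otimes3}$. Hence $\mathbb E\,e^{N(\ell_N(t)-\ell_N(s))}=1$, which gives $\mathbb E(\ell_N(t)-\ell_N(s))_+\le1/N$. ∎

We have $0\le I_N(t)\le K(1+1/t)$. Every subsequence therefore has a further subsequence along which $I_N$ converges to a convex function $I$, and $h_N\to h=-I'$ outside a countable set. All bounds below hold for every such limit, so I fix one.

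### B. The Dynamics in a Field

To bound $I$ from above, I reveal $X_0$ gradually through

$$y_\lambda=\lambda X_0+B_\lambda,\qquad\lambda\ge0,$$

where $B$ is an independent Brownian motion in $\mathbb R^N$. This is stochastic localization, as used for this model in [9]. Given $(G,y_\lambda)$, the law of $X_0$ is $\pi_U$ with $U(x)=G(x)+y_\lambda\cdot x$.

Let $P_t=e^{t\mathcal L}$ be the Langevin semigroup of $U$. Let $J_t(x)$ be the response matrix, whose $j$-th column is $DP_tx_j$. At fixed $\lambda$, I include the condition $|y_\lambda|\le K_\lambda\sqrt N$ in $\mathcal E$.

The mode-coupling equation in the field is

$$R+\big(1+\lambda+\xi'(C)\big)*R=1,\qquad R=-\dot C,\qquad C(0)=1.\tag{8}$$

Denote its solution by $C_\lambda,R_\lambda$. For $\lambda=0$ it is equation (4). Define

$$\begin{gathered}w_0=R_\lambda*R_\lambda,\qquad w_{n+1}=w_0*\big(\xi''(C_\lambda)\,w_n\big),\\ a_n=\int_0^\infty w_n,\qquad \Gamma_\lambda=\Big(\sum_{n\ge0}(n+1)\sqrt{a_n}\Big)^2 .\end{gathered}\tag{9}$$

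**Proposition 3** (Appendix B). *Fix $\lambda\ge0$.*

*(i) The overlap at time separation $t$ of the stationary dynamics of $U$ converges in probability to $C_\lambda(t)$. This function is the Laplace transform of a probability measure on $[0,\infty)$. Also $N^{-1}\mathbb E\|J_t(X_0)\|_{HS}^2\to R_\lambda(2t)$.*

*(ii) Suppose $\Gamma_\lambda<\infty$ and fix $s>0$. On $\mathcal E$ one can write $\int_0^sJ_t\,dt=J'+J''$, where both matrices are functions of $(G,y_\lambda,x)$, with*

$$\|J'\|_{op}\le\sqrt{\Gamma_\lambda},\qquad\mathbb E\big[1_{\mathcal E}\|J''(X_0)\|_{HS}^2\big]=o(N).$$

The curvature bound (6) would give a norm exponential in $s$. Part (ii) replaces it, outside a negligible set of directions, by a bound uniform in $s$.

I next record the shape of $\Psi$. For $r\ge q_d$,

$$(1-r)\,\xi'''(r)\le\xi''(r).\tag{10}$$

Hence the function

$$\kappa(r)=(1-r)^2\Psi'(r)=1-(1-r)^2\xi''(r)$$

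satisfies $\kappa'\ge(1-r)\xi''>0$ there. Also $\Psi(q_d)=(p-2)\epsilon$ and $\kappa(q_d)=\epsilon$.

Put $q_*=q_d$ for $T\ge T_d$, and $q_*=q_{EA}\ge q_d$ for $T\le T_d$. Then $\Psi$ is positive, increasing and convex on $(q_*,1)$. For $r$ in this interval define

$$\Theta(r)=\frac12\int_0^\infty\Gamma_{\max(\lambda,\Psi(r))}\,d\lambda .$$

**Proposition 4** (Appendix C). *The plateau $C_\lambda(\infty)$ is the largest solution of $\Psi=\lambda$. The quantities $\Gamma_{\Psi(r)}$ and $\Theta(r)$ are finite for $q_*<r<1$. For $\delta\in(0,1)$ and small $\epsilon>0$ there is a time $\tau_\beta\ge1$ such that*

$$\Theta(q_d+\sqrt\epsilon)\le K\tau_\beta\ln^4(1/\epsilon),\tag{11}$$

$$C_0(t)\ge q_d-K\sqrt\epsilon\,(1+t/\tau_\beta)\qquad(t\ge0),\tag{12}$$

$$c\,\epsilon^{-1/2}\le\tau_\alpha/\tau_\beta\le K_\delta\,\epsilon^{-(1+\delta)/2}.\tag{13}$$

### C. The Upper Bound

When $h(t)$ is small, the law of $X_0$ given $X_t$ is locally stationary in the sense of [15]. The next lemma says that $X_t$ then cannot locate $X_0$ much better than the dynamical plateau allows. Here $X_t$ is still the process *without* field.

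For random vectors put $\langle u,v\rangle=N^{-1}\mathbb E\,u\cdot v$, with norm $\|\cdot\|$. Fix a time $t$ at which $h_N(t)\to h(t)$, and let

$$Q_N(\lambda)=\big\|\mathbb E[X_0\mid G,X_t,y_\lambda]\big\|^2 .$$

**Lemma 5.** *If $q_*<q<1$ and $\lambda=\Psi(q)$, then $\limsup_NQ_N(\lambda)\le q+\Gamma_\lambda h(t)$.*

*Proof.* Fix $s,\eta,L>0$ and put $M=(P_{s+\eta}x)(X_0)$. Reveal in addition $y'=\sqrt L\,M+z$, with $z$ an independent standard Gaussian vector. Let $\mathcal G$ be generated by $(G,X_t,y_\lambda,y')$, and let $m=\mathbb E[X_0\mid\mathcal G]$. Then

$$Q_N(\lambda)\le\|m\|^2,\qquad\|M-\mathbb E[M\mid\mathcal G]\|\le L^{-1/2}.\tag{14}$$

The density of $X_0$ given $\mathcal G$, with respect to $\pi_U$, is

$$f(x)\propto k_t(X_t,x)\exp\big(-\tfrac12|y'-\sqrt L\,P_{s+\eta}x|^2\big).$$

Its logarithmic gradient at $X_0$ is that of $k_t$ plus $\sqrt L\,J_{s+\eta}(X_0)z$. The two terms are orthogonal in mean, so

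$$\|D\ln f(X_0)\|^2\to h(t)+L\,R_\lambda(2s+2\eta)=:\bar h .$$

Reversibility and integration by parts give

$$\mathbb E\big[(P_\eta x)(X_0)-M\mid\mathcal G\big]=\int(J'+J'')^{\mathsf T}DP_\eta f\,d\pi_U .$$

The left side has length at most $2\sqrt N$, so the complement of $\mathcal E$ is negligible. By (6) and Cauchy–Schwarz, the term with $J'$ has norm at most $e^{K_\lambda\eta}\sqrt{\Gamma_\lambda\bar h}+o(1)$.

For the term with $J''$, the spectral theorem shows that $DP_\eta$ has norm at most $\eta^{-1/2}$ on $L^2(\pi_U)$. Apply its adjoint to each column of $J''$. The term becomes $\int vf\,d\pi_U=\mathbb E[v(X_0)\mid\mathcal G]$, where the function $v$ depends only on $(G,y_\lambda)$ and

$$\int|v|^2d\pi_U\le\eta^{-1}\int\|J''\|_{HS}^2\,d\pi_U .$$

By Jensen's inequality this term has norm $o(1)$.

The spectral theorem also gives $\|X_0-(P_\eta x)(X_0)\|^2\le\eta$. Altogether,

$$\limsup_N\|m-M\|\le\sqrt\eta+L^{-1/2}+e^{K_\lambda\eta}\sqrt{\Gamma_\lambda\bar h}.$$

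Finally write $\|m\|^2=\|m-M\|^2+2\langle m,M\rangle-\|M\|^2$. Here $\|M\|^2\to C_\lambda(2s+2\eta)$, and by (14)

$$\langle m,M\rangle=\langle X_0,\mathbb E[M\mid\mathcal G]\rangle\le C_\lambda(s+\eta)+L^{-1/2}+o(1).$$

Let $s\to\infty$, so that $C_\lambda\to q$ and $R_\lambda\to0$. Then let $L\to\infty$ and $\eta\to0$. ∎

**Proposition 6.** *For every $r\in(q_*,1)$ and almost every $t$,*

$$I(t)\le V(r)-\Theta(r)\,I'(t).$$

*Consequently, for $t\ge1$,*

$$I(t)\le V(r)+Ke^{-(t-1)/\Theta(r)}.\tag{15}$$

*Proof.* Write $\mathsf I(\cdot\,;\cdot)$ for mutual information and put $\mathcal F=(G,X_t)$. By Lemma 1,

$$\mathsf I(X_0;\mathcal F)=\mathbb E[G(X_0)-\ln Z]+NI_N(t)\ge N\big[\xi(1)/2+I_N(t)\big]-o(N).$$

Fix $\Lambda>0$ and let $X'=\sqrt N\,y_\Lambda/|y_\Lambda|$. This point is uniform on the sphere, and $\mathbb E|X'-X_0|^2\le4N/\Lambda$. Apply (7) to the laws of $X_0$ and $X'$ given $\mathcal F$. The mean Fisher information of the first is at most $KN(1+h_N(t))$. Hence

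$$\mathsf I(X_0;\mathcal F)\le\mathsf I(y_\Lambda;\mathcal F)+K_tN\Lambda^{-1/2}.$$

Next, $\mathsf I(y_\Lambda;\mathcal F)=\mathsf I(X_0;y_\Lambda)-\mathsf I(X_0;y_\Lambda\mid\mathcal F)$. The first term is at most the Gaussian channel capacity $\frac N2\ln(1+\Lambda)$. By the I-MMSE identity [16], the second equals $\frac N2\int_0^\Lambda(1-Q_N)\,d\lambda$. Therefore

$$\frac{\xi(1)}2+I(t)\le\frac12\int_0^\Lambda\Big(\limsup_NQ_N(\lambda)-\frac\lambda{1+\lambda}\Big)d\lambda+K_t\Lambda^{-1/2}.$$

Use Lemma 5 for $\lambda\ge\Psi(r)$, and the monotonicity of $Q_N$ for smaller $\lambda$. Then let $\Lambda\to\infty$. The right side is at most $\Theta(r)h(t)$ plus half the area between the curves $\lambda/(1+\lambda)$ and $C_{\max(\lambda,\Psi(r))}(\infty)$. Integrated along the other axis, this area is

$$\int_0^r\frac u{1-u}\,du+\int_r^1\xi'(u)\,du=\xi(1)+2V(r).$$

This proves the first claim. The second follows by integration, since $I$ is locally Lipschitz, $I(1)\le K$ and $V(r)\ge0$. ∎

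### D. The Activated Phase

*Proof of Theorem 1.* By Lemma 2(ii) and (15), for every $r\in(q_*,1)$ and $t\ge1$,

$$\limsup_N\mathbb E\,|\ell_N(t)-V(C(t))|\le V(r)-V(C(t))+Ke^{-(t-1)/\Theta(r)}.\tag{16}$$

Let $t\to\infty$, so that $C(t)\to q_{EA}=q_*$. Then let $r\downarrow q_{EA}$. ∎

### E. The Ergodic Phase

*Proof of Theorem 2.* Put $\mathsf L=\ln(1/\epsilon)$, $r=q_d+\sqrt\epsilon$ and $t_1=\tau_\beta\mathsf L^6$. By (13), $2t_1\le\tau_\alpha$ for small $\epsilon$.

Near $q_d$ we have $0<\Psi(q_d+u)\le K(\epsilon+u^2)$. So $V$ is increasing and

$$|V(q_d+u)-V(q_d)|\le K(\epsilon|u|+|u|^3),\qquad V(q_d)=\Sigma_d+O(\epsilon).$$

By (11) and (15),

$$I(t_1)\le V(r)+Ke^{-c\mathsf L^2}\le V(q_d)+K\epsilon^{3/2}.$$

By Lemma 2(ii) and (12),

$$I(2t_1)\ge V(C(2t_1))\ge V(q_d)-K\epsilon^{3/2}\mathsf L^{18}.$$

For $t\ge2t_1$, convexity and (13) now give

$$I(t_1)-I(t)\le\frac t{t_1}\big[I(t_1)-I(2t_1)\big]\le K\epsilon^{3/2}\mathsf L^{12}\frac t{\tau_\beta}\le K_\delta\,\epsilon^{1-\delta/2}\mathsf L^{12}\frac t{\tau_\alpha}.\tag{17}$$

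The same estimates, inserted in (16), give $\limsup_N\mathbb E|\ell_N(t_1)-\Sigma_d|\le K\epsilon$. By Lemma 2(iii), the left side of (5) is at most $K\epsilon$ plus the right side of (17). For $t\ge\tau_\alpha$ and small $\epsilon$, this is at most $\epsilon^{1-\delta}t/\tau_\alpha$. ∎

*Proof of the Corollary.* Theorem 2, with $\delta/2$ in place of $\delta$, gives $\limsup_N\mathbb E|\ell_N(t)-\Sigma_d|\le\epsilon^{\delta/2}$. This implies (a).

For (b), take $A_t(\sigma)=\{x:k_t(\sigma,x)\ge e^{N(\Sigma_d-\epsilon^{\delta/4})}\}$. Both claims follow from Markov's inequality.

For (c), the last inequality in (6) gives $NI_N(t+1)\le K\,\mathbb E\,W_2^2(\pi_t^{X_0},\pi)+o(N)$. Theorem 2 gives $\liminf_NI_N(t+1)\ge\Sigma_d/2$. ∎

## III. CONCLUDING PERSPECTIVES

Close to $T_d$, moving away from the initial state and spreading over the other states are separate processes. The first takes a time $\tau_\alpha$. The second requires producing an entropy $N\Sigma_d$, and each α-relaxation produces at most $N\epsilon^{1-\delta}$. The situation resembles random walks on sparse random graphs, where mixing is governed by the growth of entropy rather than of distance [17].

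Three questions remain open.

First, I expect the exponent $\gamma+1$ to be exact. A proof needs a lower bound on the entropy production after the plateau, which the present argument does not give.

Second, Theorem 2 concerns the endpoints of a typical trajectory. It shows that the rate is far from flat at $t=\epsilon^{-1+\delta}\tau_\alpha$, but it does not determine the average over independent endpoints computed in [5]. The two averages are the derivatives of $N^{-1}\mathbb E\ln\iint k_t^n\,d\pi\,d\pi$ at $n=1$ and at $n=0$. It would be interesting to find the saddle point of the replicated path integral that carries the value $\Sigma_d$ at $n=1$.

Third, convexity holds for every stationary Markov process, and the inflection of the potential is common to mean-field glass transitions. A similar separation of time scales may therefore occur in other such models, including liquids in large dimension.

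## APPENDIX A: THE PLANTED ENSEMBLE

This appendix proves Lemma 1 by the planting method of [9, 11].

The Crisanti–Sommers formula [18] implies the following replica-symmetric bound. For a spherical model with covariance $N\zeta$, where $\zeta$ is a polynomial with nonnegative coefficients, and for any $u\in[0,1)$,

$$\lim_N\frac1N\mathbb E\ln Z\le\frac12\Big[\zeta(1)-\zeta(u)+\frac u{1-u}+\ln(1-u)\Big].$$

Consider the slice of overlap $r$ with $X_0$. On it, the planted $G$ is $N\xi(r)$ plus a spherical model with $\zeta(u)=\xi(r^2+(1-r^2)u)$. The slice has entropy $\frac12\ln(1-r^2)$ per spin. Choose $u=|r|/(1+|r|)$ and use $\xi(r)\le\xi(|r|)$. The total exponent of the slice is then at most $\xi(1)/2-V(|r|)$.

Gaussian concentration makes this a high-probability bound on finitely many slices. On $\mathcal E$, a change $\eta$ of the polar angle changes $G$ by at most $KN\eta$, and small caps around the poles are negligible. So the bound extends to all bands, with an arbitrarily small loss in the exponent.

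Since $V\ge0$, this proves the bound on $\mathbb E\ln Z$. Put $Y=Ze^{-N\xi(1)/2}$. In the planted ensemble $\mathbb E\,Y^{-1}=1$, so $Y\ge e^{-\sqrt N}$ with high probability. This proves the bound on the Gibbs weight of a band.

For the total variation statement, let $Y'\le Y$ be the contribution of overlaps $|r|\le\eta$, with $\eta$ small and fixed. Since $V>0$ on $(0,1)$, we have $Y'/Y\to1$ in probability. Moreover

$$\mathbb E\,Y'=\int_{|r|\le\eta}e^{N\xi(r)}\,d\nu\to1,$$

by dominated convergence on the scale $r\sim N^{-1/2}$, because $\xi(r)=O(|r|^3)$. Hence

$$\mathbb E\big(\sqrt{Y'}-1/\sqrt Y\big)^2=\mathbb E\,Y'+1-2\,\mathbb E\sqrt{Y'/Y}\to0 .$$

So $Y\to1$ in probability. The total variation distance is $\mathbb E(1-1/Y)_+$, which tends to zero. ∎

## APPENDIX B: THE RESPONSE MATRIX

This appendix proves Proposition 3. The field $\lambda$ is fixed, constants may depend on it, and I drop it from the notation. Let $Y_t$ be the dynamics of $U$ started at $X_0$.

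Part (i) is a version, with a planted field, of known results [7]. I include its derivation because part (ii) uses the same representation.

### 1. Concentration of the Overlap

Condition on $X_0$ and put $f(x)=x\cdot X_0/N$. On $\mathcal E$, the variance of $f(Y_t)$ given $U$ is at most $K_t/N$, by (6).

Let $U,U'$ be two potentials in $\mathcal E$ whose standard Gaussian coordinates (couplings and field noise) are at distance $d$. Then $\sup|\nabla(U-U')|\le Kd$. By Duhamel's formula and (6),

$$|P_t^Uf-P_t^{U'}f|\le\int_0^t\sup|\nabla(U-U')|\,\sup|DP_s^Uf|\,ds\le K_t\,d/\sqrt N .$$

Extend this function of the coordinates from $\mathcal E$ with the same Lipschitz constant, and apply Gaussian concentration. It follows that $f(Y_t)-c_N(t)\to0$ in probability, where $c_N(t)=\mathbb Ef(Y_t)$.

By reversibility, $c_N$ is the Laplace transform of a probability measure on $[0,\infty)$ with mean at most one. Pass to a subsequence along which these measures converge, and call the limiting transform $C$. Integration by parts gives

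$$-\dot c_N(t)=N^{-1}\mathbb E\operatorname{Tr}J_t(X_0)=N^{-1}\mathbb E\|J_{t/2}(X_0)\|_{HS}^2.\tag{B1}$$

Given $U$, these means lie in $[0,1]$, so the complement of $\mathcal E$ is negligible.

Now run conditionally independent copies $Y^a$ from the same $X_0$. By reversibility, the overlap of $Y_u^a$ and $Y_v^b$ tends to $C(|u-v|)$ if $a=b$, and to $C(u+v)$ if $a\ne b$.

### 2. The Hessians Are Free Semicircular Variables

For fixed $k$, I claim that

$$\sup_{x_1,\dots,x_k}\Big|\frac1N\operatorname{Tr}\nabla^2G(x_1)\cdots\nabla^2G(x_k)-\sum_{\mathcal P}\prod_{\{a,b\}\in\mathcal P}\xi''\Big(\frac{x_a\cdot x_b}N\Big)\Big|\to0\tag{B2}$$

in probability. The points range over the sphere and the sum runs over non-crossing pairings. Uniformity is obtained as in [19]. By Lemma 1 it suffices to work in the original ensemble.

Fix the points and compress the Hessians to the orthogonal complement of their span. This is a change of rank at most $2k$. The compressed matrices have covariances

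$$N^{-1}\xi''(x_a\cdot x_b/N)\,(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).$$

Wick's theorem gives the stated sum as the limit of the expected trace, uniformly in the points.

Next clip the eigenvalues of each Hessian at $\pm K$, which changes nothing on $\mathcal E$. The map from the couplings to a clipped Hessian is $KN^{-1/2}$-Lipschitz in Hilbert–Schmidt norm. The normalized trace is therefore $K_k/N$-Lipschitz, and a deviation $\eta$ has probability at most $2e^{-c_k\eta^2N^2}$. A union bound over a net of $e^{O(N)}$ tuples, together with the bound on $\nabla^3G$, proves (B2).

I use the following facts about the full Fock space [20]. Let $\varphi$ be the vacuum state, $s(e)$ the semicircular operator of a real vector $e$, and $W(f)$ the Wick product of a tensor $f$.

- **(W1)** The product $s(e_1)\cdots s(e_k)$ is a sum over non-crossing partial pairings in which no unpaired index lies inside a pair. Each term is the product of the paired scalar products times $W$ of the tensor product of the unpaired vectors. Only complete pairings contribute to $\varphi$.
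- **(W2)** The value of $\varphi$ on a product of Wick products is the sum over non-crossing pairings with no pair inside a single factor. Taking an adjoint reverses the tensor.
- **(W3)** For a tensor of degree $n$, $\ \|W(f)\|\le(n+1)\|f\|$. This is the Haagerup–Bożejko inequality.

### 3. The Equation for the Overlap

Regard $Df$ as a vector in $\mathbb R^N$. On the sphere,

$$D\Delta f=\Delta Df-\frac{N-3}NDf+\frac2Nx\,\Delta f .$$

Adding the drift gives

$$D\mathcal Lf=\mathcal LDf+A\,Df+\frac xN\big(2\Delta f+\nabla U\cdot Df-x\cdot\nabla^2G\,Df\big),$$

$$A(x)=\nabla^2G(x)-\frac{x\cdot\nabla U(x)+N-3}{N}.$$

Apply this to $f=P_tx_j$. We obtain $\partial_tJ_t=\mathcal LJ_t+AJ_t+xv^{\mathsf T}/N$, where $v_j$ is the bracket above.

On $\mathcal E$ we have $\|A\|_{op}\le K$ and $\|J_t\|_{op}\le e^{Kt}$. Also $\int|\mathcal LP_tx|^2d\pi_U\le\int|\mathcal Lx|^2d\pi_U\le KN$. Hence $\int|v|^2d\pi_U\le K_tN$. Since $J_0=\mathrm{Id}-xx^{\mathsf T}/N$, the Feynman–Kac formula gives

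$$J_t(x)=\mathbb E_x\Phi_t+O_t(1),\qquad\dot\Phi_t=\Phi_tA(Y_t),\quad\Phi_0=\mathrm{Id}.\tag{B3}$$

Here $\mathbb E_x$ averages over trajectories started at $x$, and the error is measured in Hilbert–Schmidt norm in $L^2(\pi_U)$.

By planting and stationarity, the scalar subtracted in $A(Y_t)$ tends in probability to $\mu=1+\lambda+\xi'(1)$. Choose vectors $e_u^a$ whose scalar products are $\xi''$ of the limiting overlaps of the $Y_u^a$. Define

$$\dot\phi_t^a=\phi_t^a\,\big(s(e_t^a)-\mu\big),\qquad\phi_0^a=1 .$$

On $\mathcal E$ the Dyson series of each $\Phi_t^a$ converges uniformly in $N$, so (B2) can be applied term by term. Thus the normalized trace of any product of the $\Phi_t^a$ and their transposes converges, in mean on $\mathcal E$, to $\varphi$ of the corresponding product.

In particular, (B1) and (B3) give $R(t):=-\dot C(t)=\varphi(\phi_t^a)$. Summing over the partner of the last factor gives Kraichnan's equation, as in [21]:

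$$\dot R=-\mu R+\big(\xi''(C)R\big)*R,\qquad R(0)=1 .$$

This is the time derivative of (8). By Gronwall's lemma, (8) has only one solution with $0\le C\le1$, and this solution depends continuously on $T$. So the whole sequence converges, which proves (i).

### 4. The Norm of the Integrated Response

Apply (W1) to the Dyson series of $\phi_t^a$. Between consecutive unpaired times, the sum over pairings gives a factor $R$. Hence

$$\int_0^s\phi_t^a\,dt=\sum_{n\ge0}W(f_n^a),$$

where, with $u_0=0$,

$$f_n^a=\int_{0<u_1<\dots<u_n<t<s}R(t-u_n)\prod_{i=1}^nR(u_i-u_{i-1})\ e_{u_1}^a\otimes\dots\otimes e_{u_n}^a\,du\,dt .$$

The function $\xi''(C)$ is the Laplace transform of a positive measure. So there are vectors $e_u$ with $\langle e_u,e_v\rangle=\xi''(C(u+v))$. Define $f_n$ by the same formula with $e_u$ in place of $e_u^a$.

All integrands in $\|f_n\|^2$ are nonnegative. Remove the restriction $t<s$ and change variables to the sums $u_i+u_i'$. This gives $\|f_n\|^2\le a_n$, with $a_n$ as in (9). By (W3), the operator $j=\sum_nW(f_n)$ satisfies $\|j\|\le\sqrt\Gamma$.

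Let $\bar J(x)=\int_0^s\mathbb E_x\Phi_t\,dt$. In $\operatorname{Tr}(\bar J\bar J^{\mathsf T})^k$, represent the $2k$ factors by $2k$ independent trajectories. By (W2), the limit involves only scalar products between *different* trajectories, and these equal $\langle e_u,e_v\rangle$. Therefore

$$N^{-1}\mathbb E\big[1_{\mathcal E}\operatorname{Tr}(\bar J\bar J^{\mathsf T})^k(X_0)\big]\to\varphi\big((jj^*)^k\big)\le\Gamma^k\qquad\text{for every }k .$$

So the mean fraction of singular values of $\bar J$ above $\sqrt\Gamma+\eta$ tends to zero, for every $\eta>0$. On $\mathcal E$ all singular values are at most $K_s$. Let $J'$ be $\bar J$ with its singular values clipped at $\sqrt\Gamma$. Together with (B3), this proves (ii). ∎

## APPENDIX C: ESTIMATES ON THE MODE-COUPLING EQUATION

This appendix proves Proposition 4. In Sections 1 and 2 I drop the index $\lambda$.

### 1. A Differential Inequality

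Write $\hat f$ for the Laplace transform and $\tilde f(z)=z\hat f(z)$. Then $\hat R=1-\tilde C$, and (8) becomes

$$1/\hat R=z+1+\lambda+\widetilde{\xi'(C)} .\tag{C1}$$

Let $\zeta_1,\zeta_2$ be random times with densities $ze^{-zt}$ and $z^2te^{-zt}$. Put

$$b(u,v)=\xi'(u)-\xi'(v)-\xi''(v)(u-v)\ge0 .$$

Then (C1) reads

$$\Psi(\tilde C)-\lambda=z+\mathbb E\,b\big(C(\zeta_1),\tilde C\big).\tag{C2}$$

As $z$ decreases from $\infty$ to $0$, $\tilde C$ decreases from $1$ to $q=C(\infty)$. The right side of (C2) is positive and tends to zero. So $q$ is the largest solution of $\Psi=\lambda$.

Put $g=\tilde C-q$ and $\omega=z\tilde C'$. Since $C$ is a nonconstant mixture of exponentials, $0<\omega\le g$. Apply $1-z\partial_z$ to (C2), using $(1-z\partial_z)\tilde f=\mathbb Ef(\zeta_2)$. This gives

$$\Psi(\tilde C)-\lambda-\Psi'(\tilde C)\,\omega=\mathbb E\,b\big(C(\zeta_2),\tilde C\big).\tag{C3}$$

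The right side is controlled by

$$\mathbb E\big(C(\zeta_2)-\tilde C\big)^2\le3\omega^2.\tag{C4}$$

By Minkowski's inequality it suffices to check (C4) for $C=e^{-at}$. With $u=a/(z+a)$, we have $\omega=u(1-u)$, and the left side is

$$(1-u)^2\big[(1+u)^{-2}-1+2u\big]\le3u^2(1-u)^2 .$$

Combining (C3) and (C4),

$$\Psi(\tilde C)-\lambda\le\Psi'(\tilde C)\,\omega+K\omega^2.\tag{C5}$$

### 2. The Bound on Γ

Let $q>q_*$, $\lambda=\Psi(q)$ and $\kappa=\kappa(q)\in(0,1)$. Fix $\bar q\in(q_d,1)$ with $(1-\bar q)^2\xi''(1)\le\frac12$ at all temperatures considered.

For $q\ge\bar q$, definition (9) gives $a_n\le(1-q)^22^{-n}$. Hence

$$\Gamma_\lambda\le K(1-q)^2,\qquad\Gamma_\lambda\Psi'(q)\le K.\tag{C6}$$

Now let $q\le\bar q$, and put $\theta=\int_0^\infty tR(t)\,dt=\lim_{z\to0}g(z)/z$.

*The sum of the $a_n$.* For $z\le1$, (C1) keeps $\tilde C$ away from $1$. By convexity of $\Psi$ and (C5),

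$$\Psi'(q)\,g\le\omega\,\big(\Psi'(q)+Kg\big).$$

Since $\Psi'(q)\ge\kappa$, we get $g\le\omega(1+Kg/\kappa)$. This says that $(g/z)e^{Kg/\kappa}$ is nondecreasing on $(0,1]$. Therefore

$$\theta\le\frac{g(z)}z\,e^{Kg(z)/\kappa}\qquad(0<z\le1).\tag{C7}$$

Differentiating (C1) in $z$ gives $tR=w_0+w_0*(\xi''(C)\,tR)$. Iterating this identity yields $\sum_na_n\le\theta$.

*The decay of the $a_n$.* The function $\xi''$ is a concave function of $\xi'$. By (10), its slope at $q$ is at most $1/(1-q)$. By (C1),

$$\widetilde{\xi'(C)}-\xi'(q)\le\frac1{\hat R}-\frac1{1-q}.$$

With $v=\hat R(z)/(1-q)\le1$, these two facts give

$$\hat R^2\,\widetilde{\xi''(C)}\le(1-\kappa)v^2+v(1-v)\le v-\frac\kappa2v^2\le1-\frac\kappa2.\tag{C8}$$

Write $\xi''(C(t))=\int e^{-at}\varrho(da)$ with $\varrho\ge0$. The recursion (9) becomes

$$\hat w_{n+1}(z)=\hat R(z)^2\int\hat w_n(z+a)\,\varrho(da).$$

Let $z_0=\kappa(1-q)/(8\theta)$. Since $g(z_0)\le\theta z_0$ and $\hat R$ is log-convex, we have $\hat R(z+z_0)\ge(1-\kappa/8)\hat R(z)$ for all $z\ge0$. Applying (C8) at $z+z_0$,

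$$\hat R(z)^2\int\frac{\varrho(da)}{z+z_0+a}\le\frac{1-\kappa/2}{(1-\kappa/8)^2}\,\frac1{z+z_0}\le\frac{1-\kappa/4}{z+z_0}.$$

Also $\hat w_0(z)\le\frac87(1-q)/(z+z_0)$, because $\hat R(z)\le1/z$. Induction on $n$ gives

$$a_n=\hat w_n(0)\le10\,(\theta/\kappa)\,(1-\kappa/4)^n .$$

Split the series in (9) at $n=K\kappa^{-1}\ln(e/\kappa)$. Use Cauchy–Schwarz and $\sum a_n\le\theta$ below this value, and the geometric bound above it. The result is

$$\Gamma_\lambda\le K\,\theta\,\kappa^{-3}\ln^3(e/\kappa).\tag{C9}$$

Equations (C6), (C7) and (C9) show that $\Gamma_{\Psi(r)}$ and $\Theta(r)$ are finite for $r>q_*$.

### 3. The Time Spent on the Plateau

Let $\epsilon>0$ be small. Define $\tau_\beta=1/z_*$ by $\tilde C_0(z_*)=q_d$. On $[0,1]$ we have $b(u,q_d)\ge c(u-q_d)^2$. So (C2) at $z_*$ gives

$$z_*\le K\epsilon,\qquad\mathbb E\big(C_0(\zeta_1)-q_d\big)^2\le K\epsilon.\tag{C10}$$

Since $C_0$ is monotone, $|C_0(t)-q_d|\le K\sqrt\epsilon$ at $t=\tau_\beta$ and at $t=2\tau_\beta$. Convexity of $C_0$ then gives (12). Integrating (12) gives the lower bound in (13).

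I next compare different fields. The claim is that, for a constant $K_1$,

$$C_\lambda(t)\le\max\big(C_0(t),q_d\big)+K_1\sqrt\lambda .\tag{C11}$$

We may assume that $\vartheta=1-K_1\sqrt\lambda$ lies in $(0,1)$. Put $\psi(x)=1+\xi'(1-x)$, $F(x)=x\psi(x)$ and $x_d=1-q_d$. Then $F'(x_d)=\epsilon$, and by (10) $F''\le-c$ on $[0,x_d]$. So for $0\le x\le x_d$,

$$F(x)-F(\vartheta x)\ge c\int_{\vartheta x}^x(x_d-u)\,du\ge\frac c2\,x_d(1-\vartheta)^2x\ge\lambda x,$$

provided $K_1$ is large. Hence $\psi(x)\ge\vartheta\big(\lambda+\psi(\vartheta x)\big)$.

Put $\chi_\lambda=1-C_\lambda$. Convolve equation (8) at field $0$ with $R_\lambda$, and equation (8) at field $\lambda$ with $\vartheta R_0$. Subtracting,

$$\chi_\lambda-\vartheta\chi_0=(1-\vartheta)\,R_0*R_\lambda+\big[\psi(\chi_0)-\vartheta(\lambda+\psi(\chi_\lambda))\big]*R_0*R_\lambda .$$

The left side is positive for small $t>0$. As long as it is nonnegative and $\chi_0\le x_d$, the bracket is nonnegative, because $\psi$ decreases. The right side is then strictly positive. So the left side has no first zero while $C_0\ge q_d$. For later times use the monotonicity of $C_\lambda$. This proves (C11).

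Now let $q_d+\sqrt\epsilon\le q\le\bar q$. Then $\kappa\ge c(q-q_d)$ and $\lambda=\Psi(q)\le K(q-q_d)^2$. By (C10) and (C11), $g(z_*)\le K\kappa$. Equations (C7) and (C9) give

$$\theta\le K\kappa\,\tau_\beta,\qquad\Gamma_\lambda\le K\tau_\beta\,\kappa^{-2}\ln^3(1/\epsilon).$$

With $r=q_d+\sqrt\epsilon$,

$$2\Theta(r)=\Psi(r)\,\Gamma_{\Psi(r)}+\int_r^1\Gamma_{\Psi(q)}\Psi'(q)\,dq .$$

The first term is at most $K\tau_\beta\ln^3(1/\epsilon)$. On $[r,\bar q]$ we have $\Psi'\le K\kappa$, so the integrand is at most $K\tau_\beta\ln^3(1/\epsilon)/(q-q_d)$. On $[\bar q,1)$ it is bounded, by (C6). This proves (11).

### 4. The α-Relaxation Time

Take $\lambda=0$, and regard $\omega$ as a function of $r=\tilde C_0=q_d-\eta$. Then

$$\ln(z_*/z)=\int_{\tilde C_0(z)}^{q_d}\frac{dr}\omega .$$

At $T_d$ one has $\Psi(q_d)=\Psi'(q_d)=0$ and $\Psi''(q_d)=\xi'''(q_d)=(p-1)^3=:2A$. I bound $\omega$ in three ranges.

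*(a) $0\le\eta\le\sqrt\epsilon$.* Here $\Psi\ge c\epsilon$ and $|\Psi'|\le K\sqrt\epsilon$. So (C5) gives $\omega\ge c\sqrt\epsilon$.

*(b) $\sqrt\epsilon\le\eta\le\eta_0$, with $\eta_0$ depending on $\delta$.* The solution at $T_d$ tends to $q_d$, and solutions are continuous in $T$. So there is $t_0=t_0(\delta)$ with $\xi'''(C_0(t_0))\le2A(1+\delta/2)$ for all small $\epsilon$.

By (C2), $z\le\Psi\le K\eta^2$. Hence $\mathbb P(\zeta_2\le t_0)\le Kt_0^2\eta^4$. On the event $\zeta_2>t_0$, use Taylor's formula and (C4). Then (C3) gives

$$(1-K\eta)\,A\,(\eta^2+2\eta\omega)\le3A(1+\delta/2)\,\omega^2+Kt_0^2\eta^4 .$$

For small $\eta_0$ this implies $\eta^2+2\eta\omega\le3(1+\delta)\omega^2$. If $\omega\le\eta$, the left side is at least $3\eta\omega$. So in every case $\omega\ge\eta/(1+\delta)$.

*(c) $0<r\le q_d-\eta_0$.* Here $\Psi\ge\max(c_\delta r,\,r-Kr^2)$, $\ \Psi'\le1+Kr$ and $\omega\le r$. So (C5) gives $1/\omega\le1/r+K_\delta$.

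Adding the three ranges, for small $z$,

$$\ln(z_*/z)\le K_\delta+\frac{1+\delta}2\ln\frac1\epsilon+\ln\frac1{\tilde C_0(z)} .$$

Since $\tau_\alpha=\lim_{z\to0}\tilde C_0(z)/z$, this is the upper bound in (13). ∎
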